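# A square law for joint and split-sample tests of relative dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of relative dependence decides which of two targets depends more strongly on a source. Bounliphone et al. (2015) showed that their test on jointly observed triples is more efficient than one that splits the sample into source-target pairs. We determine how large this advantage can be when both tests are the best possible: joint observation can reduce the sample size to its square root, and no further. For the Hilbert-Schmidt Independence Criterion (HSIC), we prove this limit at every distribution with non-negligible feature variances, and give an example attaining it. We then consider a normalized criterion and categorical targets with $\ell\le k$ values, one of which is a noisy copy of the other. We find the minimax sample size of both designs, up to constants, for all $3\le\ell\le k$ and all small gaps. At a fixed gap, split samples require $\Theta(k/\log k)$ observations. Joint samples require $\Theta(\sqrt k)$ when $\ell$ is bounded and $\Theta(k^{6/7})$ when $\ell=k$, with two transitions in between.

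## 1 Introduction

Kernel measures of dependence were developed to detect whether two variables are related (Gretton et al., 2005). They can also rank relationships. Given a source $X$ and targets $Y$ and $Z$, Bounliphone, Gretton, Tenenhaus and Blaschko (2015) test whether $HSIC(X,Y)$ exceeds $HSIC(X,Z)$.

This hypothesis involves only the marginals $P_{xy}$ and $P_{xz}$, so it can be tested on two independent samples of pairs. Theorem 6 of that paper shows that using the triples gives an asymptotic relative efficiency above one (see also Bounliphone et al., 2016, Theorem 8). The theorem compares two particular statistics. It does not say how large the gain can be, or whether a better use of the pairs would remove it. A footnote in the same paper leaves open the construction of tests based on the correlation operator.

We compare the best tests in the two designs, requiring valid error probabilities at finite sample sizes. For HSIC, whatever can be detected from $m$ triples can be detected from $O(m^2)$ pairs, and the exponent is sharp (Theorem 1). We then study a normalized criterion which, for a binary source, orders the targets as the correlation operator does. Here a polynomial gain occurs even in the worst case and at a fixed effect size. We determine it completely for categorical targets that form a Markov chain with the source (Theorem 2).

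The gain from pairing strongly coupled observations is classical (McNemar, 1947). A recent quadratic instance is Proposition S3.6 of arXiv:2612.36010, and our HSIC example is of this kind. The new part of Theorem 1 is the general converse.

The work closest to Theorem 2 concerns large alphabets. For a binary source and a fixed gap, our problem can be solved with $O(k/\log k)$ observations by estimating entropies (Valiant & Valiant, 2011; Wu & Yang, 2016). It can also be solved with $O((k\ell)^{2/3})$ by testing conditional independence (Canonne et al., 2018; see also Seyfried et al., 2025). Our test improves polynomially on the better of these bounds for every $\ell$.

We borrow several tools. Seyfried et al. also pair observations that agree on a conditioning variable. Our joint lower bound builds on the fourth differences and heavy masking bins of Canonne et al., who obtained the exponents $6/7$ and $7/8$ for $2\times2\times k$ tables. The hidden coding that handles two unequal large alphabets is added here. The split-sample bounds adapt the moment matching and polynomial methods of Wu and Yang.

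## 2 Definitions and description of the two problems

The variables $X,Y,Z$ have measurable feature maps $\xi,\chi,\zeta$ into the unit balls of separable Hilbert spaces. We write $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A *joint test* with sample size $m$ sees $m$ independent draws from $P_{xyz}$. A *split test* sees $m$ draws from $P_{xy}$ and, independently, $m$ draws from $P_{xz}$. Both may be randomized.

With $C_{xy}=\mathbb E[\xi\otimes\chi]-\mathbb E\xi\otimes\mathbb E\chi$, and $C_{xz}$ defined likewise, the difference of HSIC values is
$$\Delta(P)=\|C_{xy}\|_{HS}^2-\|C_{xz}\|_{HS}^2 .$$

**Problem 1.** Given $P$ with $\Delta(P)>0$, find a test that rejects with probability at least $0.9$ at $P$, and at most $0.1$ at every $Q$ with $\Delta(Q)\le0$. The smallest sample sizes for joint and split tests are $m_J(P)$ and $m_S(P)$.

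HSIC can rank a noisy copy above its original. Let $X$ be a fair sign with $\xi=X$, and let $Y=(X,U)$ with $U$ independent and uniform on five values. Let $Z$ be $X$ flipped with probability $1/4$. With delta kernels on the targets, the HSIC values are $1/10$ and $1/8$, although $Z$ can be generated from $Y$. Normalization removes this effect.

**Definition 2** (Deb et al., 2020, numerator of Eq. 2.3). For categorical targets, let $f_y=\mathbb E[\xi\mid Y=y]$ and $g_z=\mathbb E[\xi\mid Z=z]$. Set $D_Y=\operatorname{Var}f_Y$ and $D_Z=\operatorname{Var}g_Z$.

When $\xi=X=\pm1$, the ratio $D_Y/\operatorname{Var}X$ is the mean square contingency. This equals the squared Hilbert-Schmidt norm of the correlation operator (Fukumizu et al., 2008).

**Problem 2.** Let $Y$ take at most $\ell$ values and $Z$ at most $k$ values. Distinguish, with error probability at most $0.1$ at every distribution in either class,
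$$\mathcal H_Y:\ X\perp Z\mid Y,\ \ D_Y-D_Z\ge\delta,\qquad\quad \mathcal H_Z:\ X\perp Y\mid Z,\ \ D_Z-D_Y\ge\delta .$$
The smallest sample sizes are $m_J(\ell,k,\delta)$ and $m_S(\ell,k,\delta)$.

We use Poisson sampling in the standard way. A test that draws a Poisson number of observations with mean $m$ can be run on $100m$ observations, with additional error $0.01$. For lower bounds we use the following.

**Lemma 1.** *Consider two priors on finite measures of mass at least $200m$. Suppose that the normalized measure lies in $\mathcal H_Y$, respectively $\mathcal H_Z$, with probability at least $0.95$. If the two mixtures of Poisson processes are within total variation $1/2$, then $m$ joint observations do not suffice. The same holds for split tests, using only the process of pairs $(x,z)$, if $P_{xy}$ is one fixed law under both priors.*

*Proof.* The process has at least $m$ points with probability $0.99$. A successful test would therefore separate the mixtures with total error at most $2(0.1+0.05+0.01)<1/2$. ∎

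## 3 The square law for HSIC

**Theorem 1.** *There are absolute constants $c,C$ with the following properties.*

*(a) For all feature maps and every $P$ with $\Delta(P)>0$ and $v:=\operatorname{Var}_P\xi\cdot\operatorname{Var}_P\zeta>0$,*
$$m_S(P)\le C\,m_J(P)^2/v^2 .$$

*(b) For each $\eta\in(0,1/4]$ there is a distribution on $\{\pm1\}^3$, with linear kernels and $v=1$, such that $m_J(P)\le C/\eta$ and $m_S(P)\ge c/\eta^2$.*

**Remark 1.** For a Gaussian kernel whose bandwidth is the population median distance, the feature variance is at least $(1-e^{-1/2})/2$. With this usual choice, $v$ is bounded below by an absolute constant.

### 3.1 The gain is at most quadratic

A successful joint test forces the null hypothesis to be far from $P$ in total variation. We turn this fact into a truncated linear statistic that can be estimated from pairs.

*Proof of Theorem 1(a).* Put $d=1/(2m_J(P))$. Total variation is subadditive over independent observations, so
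$$\mathrm{TV}(P,Q)\le d\quad\Longrightarrow\quad\Delta(Q)>0. \tag{1}$$
Set $\eta=c_0vd$, with $c_0$ a small absolute constant, and $\beta=vd^2/32$.

*A margin near $P$.* Let $\mathrm{TV}(P,Q)\le\eta$. The variances of $\xi$ and $\zeta$ change by at most $5\eta$, so their product under $Q$ is at least $v/4$. With $t=d/2$, define
$$Q^{x,z}=(1-t)Q+t\,\delta_x\otimes Q_y\otimes\delta_z .$$
Its two covariance operators are
$$(1-t)C_{xy}(Q),\qquad (1-t)\big[C_{xz}(Q)+t(\xi(x)-\mathbb E_Q\xi)\otimes(\zeta(z)-\mathbb E_Q\zeta)\big].$$
By (1), $\Delta(Q^{x,z})>0$. Averaging over $(x,z)\sim Q_x\otimes Q_z$ cancels the cross term and gives
$$\Delta(Q)\ge t^2v/4=2\beta. \tag{2}$$

*Linearization.* Let $\mu(Q)=\mathbb E_Q(\xi,\chi,\zeta,\xi\otimes\chi,\xi\otimes\zeta)$, a vector of norm at most $\sqrt5$. The functional $\Delta$ is a quartic polynomial in $\mu$, whose second derivative is bounded on this ball by an absolute constant. Taylor expansion at $\mu(P)$ gives a bounded function $\psi(x,y,z)=A(x,y)+B(x,z)$ and an absolute $K$ such that
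$$|\Delta(Q)-\mathbb E_Q\psi|\le K\|\mu(Q)-\mu(P)\|^2\quad\text{for all }Q. \tag{3}$$
When $\mathrm{TV}(P,Q)\le\eta$, the right side is at most $20K\eta^2\le\beta$, provided $c_0$ is small. Hence, by (2),
$$\mathrm{TV}(P,Q)\le\eta\quad\Longrightarrow\quad\mathbb E_Q\psi\ge\beta. \tag{4}$$

*Truncation.* Let $\psi_*=\inf\psi$ and $A_*(x)=\inf_yA(x,y)$. The latter is measurable, being a Lipschitz function of $\xi(x)$. Write $\psi=\psi_*+\psi_1+\psi_2$, where
$$\psi_1(x,y)=A-A_*\ge0,\qquad \psi_2(x,z)=A_*+B-\psi_*\ge0 .$$
Choose $R\ge0$ with $P(\psi-\psi_*>R)\le\eta\le P(\psi-\psi_*\ge R)$. Move the mass $\eta$ on which $\psi$ is largest to points where $\psi$ approaches $\psi_*$. Then (4) yields
$$\psi_*+\mathbb E_P\min(\psi-\psi_*,R)-\eta R\ge\beta .$$
Consequently $\tilde\psi=\psi_*+\min(\psi_1,R)+\min(\psi_2,R)$ satisfies $\tilde\psi\le\psi$ and $\mathbb E_P\tilde\psi\ge\beta+\eta R$.

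*The split test.* From split samples of size $n$, sample means give unbiased estimates $\hat\psi$ of $\mathbb E_Q\tilde\psi$ and $\hat\mu$ of $\mu(Q)$. Their mean squared errors are at most $R^2/n$ and $5/n$ under every $Q$. Let $s^2=\beta/(2K)$, and reject when
$$\hat\psi\ge\beta+\eta R/2\quad\text{and}\quad\|\hat\mu-\mu(P)\|\le s/2 .$$
For $n\ge C/\eta^2$, Chebyshev's inequality gives power $0.9$ at $P$. If $\Delta(Q)\le0$, then either $\|\mu(Q)-\mu(P)\|>s$, or (3) gives $\mathbb E_Q\tilde\psi\le\beta/2$. In both cases the rejection probability is at most $0.1$. ∎

### 3.2 The quadratic gain is attained

*Proof of Theorem 1(b).* Let $X$ be a fair sign, let $Y$ be $X$ flipped with probability $1/4$, and let $Z$ be $Y$ flipped with probability $\eta$. Setting $Z=Y$ instead gives a null distribution with the same $P_{xy}$. Its $P_{xz}$ is at Kullback-Leibler divergence $O(\eta^2)$ from the original. Thus $m_S(P)\ge c/\eta^2$.

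For the joint test, use $\Delta=\operatorname{Cov}(X,Y+Z)\operatorname{Cov}(X,Y-Z)$. Two independent triples give unbiased estimates of these factors,
$$U_\pm=\tfrac12(X-X')\big((Y\pm Z)-(Y'\pm Z')\big),\qquad |U_\pm|\le4 .$$
Form the two products $\prod(1+U_\pm/128)$ over $n$ disjoint pairs of triples, and reject if both exceed $10$. Under any null distribution one product has mean at most one, so the level is at most $0.1$.

Under $P$ we have $\mathbb EU_\pm\ge\eta$ and $\mathbb EU_\pm^2\le32\,\mathbb EU_\pm$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, the reciprocal of each product has mean at most $(1-\eta/256)^n$. Markov's inequality gives power $0.9$ for $n\ge C/\eta$. ∎

## 4 Optimal tests for normalized dependence

**Theorem 2.** *Let $\xi$ be nonconstant. There is $\delta_0>0$ such that, for all $3\le\ell\le k$ and $0<\delta\le\delta_0$,*
$$m_J(\ell,k,\delta)\asymp\begin{cases}\dfrac{\sqrt k+\ell\log(ek^2/\ell^3)}{\delta},&\ell\le k^{2/3},\\[3mm] \min\left\{\dfrac{k^{1/4}\ell^{5/8}}{\delta},\ \dfrac{k^{2/7}\ell^{4/7}}{\delta^{8/7}}\right\},&\ell>k^{2/3},\end{cases} \tag{5}$$
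$$m_S(\ell,k,\delta)\asymp\frac{k}{\delta\log k}+\frac1{\delta^2}. \tag{6}$$
*The upper constants are absolute. The lower constants and $\delta_0$ depend only on the diameter of the range of $\xi$.*

**Corollary 1.** *We have $m_S\le Cm_J^2$ throughout this range. The exponent is attained as $\delta\to0$ with $k$ fixed. It is also attained, up to a factor $\log k$, as $k\to\infty$ with $\ell$ and $\delta$ fixed.*

The corollary follows because (5) is always at least of order $\sqrt k/\delta$. We prove the four bounds of Theorem 2 in turn, writing $\theta=k^2/\ell^3$. For lower bounds we take $\xi=X=\pm1$. Using any two distinct feature vectors instead only rescales $D_Y$ and $D_Z$.

### 4.1 A joint test

The test takes two observations with the same $Z$ and asks whether their values of $Y$ predict the difference between their sources. Put $M=m\delta$ and $\tau=M/(288\ell)$, and let $\tau_0\ge1$ be a large absolute constant.

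**Algorithm 1.** Draw independent samples $S_1,S_2,S_3$, each of size $\mathrm{Poisson}(m)$.

1. *Screen.* Let $\tilde N_y$ and $\tilde f_y$ be the count and the mean of $\xi$ at letter $y$ in $S_1$. If $\tau<\tau_0$, let $\mathcal A$ contain all ordered pairs $y\ne y'$. Otherwise keep only those with $\tilde N_y,\tilde N_{y'}\ge2\tau$ and
$$\|\tilde f_y-\tilde f_{y'}\|\ge3\sqrt{\tau/\tilde N_y}+3\sqrt{\tau/\tilde N_{y'}} .$$
2. *Estimate.* Let $N_y$ and $\hat f_y$ be the count and mean in $S_2$. Put $I_y=1\{N_y\ge1\}$, with $\hat f_y=0$ if $I_y=0$.
3. *Compare.* Within each value of $Z$, divide $S_3$ into disjoint pairs in order of arrival. For each pair $e=(i,j)$, set
$$V_e=1\{(Y_i,Y_j)\in\mathcal A\}\,I_{Y_i}I_{Y_j}\,\langle\xi_i-\xi_j,\ \hat f_{Y_i}-\hat f_{Y_j}\rangle .$$
4. Choose $\mathcal H_Y$ if $T:=\sum_eV_e>3(\sum_eV_e^2)^{1/2}$, and $\mathcal H_Z$ otherwise.

The test uses at most quadratically many kernel evaluations. Under $\mathcal H_Z$, condition on $S_1$, $S_2$ and all the targets in $S_3$. The $V_e$ are then independent and symmetric, so Hoeffding's inequality bounds the error by $e^{-9/2}<0.02$.

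Assume $\mathcal H_Y$ for the rest of this subsection. Let $p_y,q_z$ be the marginals of the targets, omitting letters of probability zero. Put $\lambda_y=mp_y$, $\pi_y=1-e^{-\lambda_y}$ and $d_{yy'}=f_y-f_{y'}$.

The numbers $n_z$ of pairs at the letters $z$ are independent, with law $\lfloor\mathrm{Poisson}(mq_z)/2\rfloor$. Considering $mq_z\le1$ and $mq_z>1$ separately gives
$$c\,mq_z\min(1,mq_z)\le\mathbb En_z\le mq_z/2,\qquad\operatorname{Var}n_z\le C\,\mathbb En_z. \tag{7}$$
Define the symmetric weights $\omega_{yy'}=\sum_z\mathbb En_z\,P(y|z)P(y'|z)$, which satisfy $\sum_{y'}\omega_{yy'}\le\lambda_y/2$. Set
$$\mu=\sum_{\mathcal A}\omega_{yy'}\pi_y\pi_{y'}\|d_{yy'}\|^2,\qquad\nu=\sum_{\mathcal A}\omega_{yy'}\pi_y\pi_{y'}(\lambda_y^{-1}+\lambda_{y'}^{-1}).$$

**Lemma 2 (Low variance).** *Conditionally on $S_1$, the mean of $T$ is $\mu$, and both $\operatorname{Var}T$ and $\mathbb E\sum V_e^2$ are at most $C(\mu+\nu)$.*

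*Proof.* Since $X\perp Z\mid Y$,
$$\mathbb E[T\mid S_1,S_2]=\sum_{\mathcal A}\omega_{yy'}G_{yy'},\qquad G_{yy'}=I_yI_{y'}\langle d_{yy'},\hat f_y-\hat f_{y'}\rangle, \tag{8}$$
which has mean $\mu$. Given $N_y\ge1$, the estimate $\hat f_y$ is unbiased with variance at most $1/N_y$. Moreover,
$$\mathbb E[I_y/N_y]\le2\,\mathbb E[I_y/(N_y+1)]\le2\pi_y/\lambda_y .$$
As $\|\xi_i-\xi_j\|\le2$, it follows that $\mathbb E\sum V_e^2\le4\mu+8\nu$. By (7) and the variance formula for random sums,
$$\operatorname{Var}(T\mid S_1,S_2)\le C\,\mathbb E\big[\textstyle\sum V_e^2\mid S_1,S_2\big].$$

It remains to bound the variance of (8). The parts of $S_2$ at different letters are independent. Write $\operatorname{Var}_y$ for the variance over the part at $y$. Splitting $\hat f_y$ as $f_y+(\hat f_y-f_y)$ gives
$$\mathbb E\operatorname{Var}_yG_{yy'}\le\pi_{y'}\|d_{yy'}\|^2\Big(4\pi_y(1-\pi_y)+\frac{2\pi_y}{\lambda_y}\Big)\le\frac{6\pi_y\pi_{y'}\|d_{yy'}\|^2}{\lambda_y}.$$
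The Efron-Stein and Cauchy-Schwarz inequalities now bound the variance of (8) by
$$\sum_y2\lambda_y\sum_{y':(y,y')\in\mathcal A}\omega_{yy'}\,\mathbb E\operatorname{Var}_yG_{yy'}\le12\mu. \qquad\blacksquare$$

**Lemma 3 (Screening).** *Let $\Psi=M\min(1,M/k)\min(1,M/\ell)^2$. With probability at least $0.98$ over $S_1$,*
$$\mu\ge c\Psi\qquad\text{and}\qquad\nu\le\mu+C\min(m,\ell)e^{-cM/\ell}.$$

*Proof.* Put $s_y=\sqrt{\tau/\lambda_y}$. Call a pair *separated* if $\|d_{yy'}\|\ge6(s_y+s_{y'})$. Let $\mu_0$ be the sum defining $\mu$, taken over all separated pairs.

Draw $Y,Y'$ independently given $Z$. Since $g_Z=\mathbb E[f_Y\mid Z]$,
$$\mathbb E\|d_{YY'}\|^2=2(D_Y-D_Z)\ge2\delta .$$
Pairs that are not separated contribute at most $144\,\mathbb Es_Y^2\le144\tau\ell/m=\delta/2$. The event that $q_Z<\delta/(24k)$ or $\min(p_Y,p_{Y'})<\delta/(24\ell)$ has probability at most $\delta/8$, so it also contributes at most $\delta/2$. At least $\delta$ remains. Using (7) and $\pi_y\ge\frac12\min(1,\lambda_y)$ on this remainder gives $\mu_0\ge c\Psi$.

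The sum defining $\nu$, taken over all pairs, is at most $\sum_y\pi_y\le\min(m,\ell)$. This proves the lemma when $\tau<\tau_0$.

Suppose $\tau\ge\tau_0$. Call a letter with $\lambda_y<\tau$ *typical* if $\tilde N_y<2\tau$. Call a letter with $\lambda_y\ge\tau$ typical if $\lambda_y/2\le\tilde N_y\le2\lambda_y$ and $\|\tilde f_y-f_y\|\le s_y$. By Poisson tail bounds and McDiarmid's inequality, each letter is atypical with probability at most $Ce^{-c\tau}$. For two typical letters:

- If the pair is separated, then $\lambda_y,\lambda_{y'}\ge9\tau$ and $\|\tilde f_y-\tilde f_{y'}\|\ge5(s_y+s_{y'})$. Since $5>3\sqrt2$, it is kept.
- If the pair is kept, then $\lambda_y,\lambda_{y'}\ge\tau$ and $\|d_{yy'}\|\ge(3/\sqrt2-1)(s_y+s_{y'})$. Hence $\lambda_y^{-1}+\lambda_{y'}^{-1}\le\|d_{yy'}\|^2$.

Pairs containing an atypical letter contribute, in expectation, at most $Ce^{-c\tau}\mu_0$ to $\mu_0$ and at most $Ce^{-c\tau}\min(m,\ell)$ to $\nu$. Markov's inequality completes the proof for large $\tau_0$. ∎

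*Proof of the upper bound in (5).* By Lemmas 2 and 3 and the inequalities of Chebyshev and Markov, $T\ge\mu/2>3(\sum V_e^2)^{1/2}$ with probability at least $0.95$ whenever
$$\Psi^2\ge C\big(1+\min(m,\ell)e^{-cM/\ell}\big). \tag{9}$$
Let $m_0$ be the right side of (5), and take $m=C_1m_0$ with $C_1$ large.

If $\theta\ge1$, then $\Psi=\min(M,M^2/k)\ge C_1\max(1,\ell^2/k)$. Also $\ell e^{-cM/\ell}\le\ell/\theta=\ell^4/k^2$, so (9) holds.

If $\theta<1$, then $\delta m_0\le\ell\theta^{1/8}\le\ell$. At $m=m_0$ we therefore have
$$\Psi^2=\frac{(\delta m_0)^8}{k^2\ell^4}\ge\min(m_0,\ell)\ge1 .$$
Multiplying $m$ by $C_1$ multiplies $\Psi^2$ by at least $C_1^2$, and $\min(m,\ell)$ by at most $C_1$. Again (9) holds. ∎

### 4.2 No joint test does better

Introduce a hidden sign $W$. For $t\in\{-2,\dots,2\}$, let $(X,W)$ have the table
$$v_t=\frac1{12}\begin{pmatrix}3+t&2\\4&3-t\end{pmatrix}.$$
Its determinant is $(1-t^2)/144$, so $X\perp W$ exactly when $t$ is odd. Let $Y$ be $W$ flipped with probability $1/4$. For even $r$, generate $Z\in\{1,\dots,r\}$ in one of two ways:

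- *Blind:* $Z$ is uniform and independent of $(X,W,Y)$.
- *Coded:* a uniformly random half of the letters is labelled $+$, once and for all, and the rest $-$. Then $Z$ is drawn uniformly from the letters labelled $W$.

For odd $t$, the source is independent of both targets jointly. For even $t$, the blind law lies in $\mathcal H_Y$ and the coded law lies in $\mathcal H_Z$, each with gap at least an absolute constant $\gamma>0$.

We combine such *blocks* on disjoint sets of $Y$-letters and $Z$-letters. One further letter of each target forms a *padding* block, in which $X$ is a fair sign. Either target identifies the block. A conditional independence therefore holds overall if it holds in every block, and $D_Y-D_Z$ is the weighted average of the block gaps.

Given $\lambda>0$ and $0<\rho\le1/2$, define two priors for one block.

- With probability $1-\rho$ it is a *signal* block of mass $\lambda$, with $t+2\sim\mathrm{Binomial}(4,1/2)$. Under the first prior, even $t$ is blind and odd $t$ is coded. Under the second prior, these roles are exchanged.
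- With probability $\rho$ it is a *mask* of mass $\Lambda=\max(1,\lambda)$, under both priors. Here $X,W$ are independent fair signs, and one special letter is chosen uniformly, once and for all. Independently of $(X,W,Y)$, each $Z$ equals that letter with probability $1/2$ and is uniform otherwise.

The first prior always gives $X\perp Z\mid Y$, and the second always gives $X\perp Y\mid Z$.

**Lemma 4.** *The squared Hellinger distance between the two Poisson mixtures for one block is at most $C\lambda^8e^{C\lambda}/(\rho r^2)$.*

*Proof.* We may reveal $W$ and omit $Y$, which can be simulated from it. The data are then a count $j$ and sequences $x,w,z$ of length $j$. The difference of their probabilities under the two priors is $(1-\rho)\mathrm{Poi}_\lambda(j)\,a(x,w)\,b(w,z)$, where
$$a=\sum_t\frac{(-1)^t}{16}\binom4{t+2}\prod_{i\le j}v_t(x_i,w_i),\qquad b=\Big(\frac2r\Big)^j\Big(2^{-j}-\Pr\{z_i\text{ has label }w_i\text{ for all }i\}\Big).$$
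The factor $a$ is a fourth difference of a polynomial of degree at most $j$ in $t$. It vanishes for $j\le3$, and always $|a|\le1$.

Always $|b|\le(2/r)^j$. If the $z_i$ are distinct, their labels are drawn without replacement from a balanced urn. Coupling with draws with replacement then gives $|b|\le(2/r)^jj^2/r$.

The mask contributes $\rho\,\mathrm{Poi}_\Lambda(j)4^{-j}h(z)$ to both probabilities, where $h(z)\ge(2r)^{-j}$. If a letter repeats, it is the special letter with probability $1/r$, and so $h(z)\ge r(2r)^{-j}$. At most $j^2r^{j-1}$ sequences have a repeat. Therefore
$$\sum_z\frac{b(w,z)^2}{h(z)}\le\frac{8^j(j^4+j^2)}{r^2}.$$
Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$, the squared Hellinger distance is at most
$$\frac1{\rho r^2}\sum_{j\ge4}C^j\,\frac{\mathrm{Poi}_\lambda(j)^2}{\mathrm{Poi}_\Lambda(j)} .$$
For $\lambda\le1$ the ratio is at most $e\lambda^{2j}/j!$, and the sum is $O(\lambda^8)$. For $\lambda>1$ the sum is at most $e^{C\lambda}$. ∎

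*Proof of the lower bound in (5).* First use one block with $t=0$, $r=2\lfloor(k-1)/2\rfloor$ and probability $\delta/\gamma$, together with padding. Compare blind with coded. Condition on the block's count $j$ and on its values of $(X,W,Y)$. In both cases a $Z$-letter repeats with probability at most $j(j-1)/r$. Given no repeat, the letters form a uniform injective sequence in both cases. The total variation is thus at most $(m\delta/\gamma)^2/r$, which proves
$$m_J\ge c\sqrt k/\delta. \tag{10}$$
This suffices when $\ell$ is bounded.

For large $\ell$, take $L=\lfloor(\ell-1)/2\rfloor$ independent blocks, with
$$r=2\Big\lfloor\frac{k-1}{2L}\Big\rfloor\ge\frac k\ell,\qquad\lambda=\frac{K\delta m}L,\qquad\rho=\min\Big(\frac12,\frac mL\Big),\qquad K=\frac{3200}\gamma .$$
Give the padding mass $200m$, and assume $K\delta\le1$. The expected mass outside the padding is at most $L\lambda+\rho L\le2m$. With probability at least $0.95$, the total mass is at most $400m$ and at least $L/8$ signal blocks have even $t$. The gap is then at least $L\lambda\gamma/(3200m)=\delta$.

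Squared Hellinger distance is subadditive over independent blocks, and $1/\rho\le2+K\delta/\lambda$. By Lemma 4, the total is at most
$$C(\lambda^8+\delta\lambda^7)e^{C\lambda}/\theta .$$
For a small enough $c$, this is below $1/4$ if $\theta\ge1$ and $\lambda\le c\log(e\theta)$, or if $\theta<1$ and $\lambda\le c\min\{\theta^{1/8},(\theta/\delta)^{1/7}\}$. Lemma 1 then applies. Substituting $m\asymp\lambda\ell/\delta$ and combining with (10) gives (5). ∎

### 4.3 Split tests need nearly as many observations as letters

*Proof of the lower bound in (6).* Let $X$ be a fair sign. Let $Y$ and $Z$ be noisy copies with correlations $1/2$ and $(1/4\pm\delta)^{1/2}$, the weaker obtained by flipping the stronger. The two resulting laws $P_{xz}$ have divergence $O(\delta^2)$, so $m_S\ge c/\delta^2$. For the other term we may assume that $k$ is large.

*Matching moments.* Let $n=\lceil2\log_2k\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree below $n$ satisfies
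$$|p(0)|\le\Big(\frac{n+1}{n-1}\Big)^{n-1}\sup_{[n^{-2},1]}|p|\le e^2\sup_{[n^{-2},1]}|p| .$$
The Hahn-Banach theorem gives a signed measure $\sigma$ on $[n^{-2},1]$, of norm at most $e^2$, with $\int p\,d\sigma=p(0)$ for all such $p$. The measure $\sigma(du)/(e^2n^2u)$ has norm at most one. Complete its positive and negative parts to probability measures by adding atoms at zero. This gives $U,U'\in[0,1]$ with
$$\mathbb EU^j=\mathbb EU'^j\ \ (2\le j\le n),\qquad\mathbb EU-\mathbb EU'=\frac1{e^2n^2},\qquad\mathbb EU+\mathbb EU'\le\frac1{n^2}.$$

*The priors.* Put $a=n/(4e)$ and form $B=\lfloor(k-1)/2\rfloor$ pairs of $Z$-letters. Within each pair, $X$ is a fair sign. Each pair is independently *informative* or *blank*, with equal probabilities. In an informative pair the letter encodes $X$ through a uniformly random bijection. In a blank pair the letter is uniform and independent of $X$.

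Under the prior for $\mathcal H_Z$, informative pairs have independent masses distributed as $aU$, and blank pairs as $aU'$. Under the prior for $\mathcal H_Y$, exchange $U$ and $U'$.

The four cell intensities of a pair have the same mixed moments up to degree $n$ under both priors. In degree one this follows by averaging over the bijection. In higher degrees it holds separately for each kind of pair. Expand the Poisson probabilities as power series in the intensities. The terms of degree $j$ have total absolute value at most $(2a)^j/j!$. The two mixtures are therefore within total variation
$$B\sum_{j>n}\frac{(2a)^j}{j!}\le B2^{-n}\le\frac1k .$$

*The gap.* Let $I$ be the informative mass and $J$ the mass of all pairs. The two prior means of $I$ differ by
$$\Gamma=\frac{Ba}{2e^2n^2}\asymp\frac k{\log k}.$$
The mean of $J$ is the same under both priors and is at most $e^2\Gamma$. Both $I$ and $J$ have variance at most $k$. Add one blank padding letter of mass $S=\Gamma/(8\delta)$, where $\delta\le1/(8e^2)$.

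After normalization, $Z$ reveals $X$ with probability $D_Z=I/(S+J)$ and otherwise says nothing about it. Let $\eta$ be the midpoint of the two values of $\mathbb EI/(S+\mathbb EJ)$. Each value is at distance at least $\Gamma/(4S)=2\delta$ from $\eta$. Since $\sqrt k=o(\Gamma)$, with probability at least $0.95$ the value $D_Z$ is on the appropriate side of $\eta$, at distance at least $\delta$.

Let $Y$ equal $X$ with probability $\eta$, and an erasure symbol otherwise. Then $Y$ has three values, $P_{xy}$ is fixed, and $D_Y=\eta$. Whichever target reveals $X$ less often can be generated from the other, by erasing further and drawing a letter from the appropriate conditional law. This supplies the required Markov chain. Lemma 1 gives $m_S\ge\lfloor S/200\rfloor\asymp k/(\delta\log k)$. ∎

*Proof of the upper bound in (6).* It suffices to estimate $\sum_zq_z\|g_z\|^2$, and its analogue for $Y$, with root mean squared error $\delta/10$. Draw $\mathrm{Poisson}(m)$ pairs and let $N_z$ be the counts. When $N_z\ge2$, let $Q_z$ be the average of $\langle\xi_i,\xi_j\rangle$ over distinct observations at $z$. Given $N_z$, it has mean $\|g_z\|^2$ and variance at most $C/N_z$. Put $Q_z=0$ otherwise.

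Now take $n=\lceil(\log_2k)/4\rceil$. Set $b_0=0$ and $b_j=(-1)^{j+1}\binom nj/n$ for $j\ge1$. The estimate is
$$\frac1m\sum_z(N_z-b_{N_z})\,Q_z .$$
The weights vanish when $N_z\le1$. For $N\sim\mathrm{Poisson}(\lambda)$,
$$\mathbb Eb_N=e^{-\lambda}\big(1-L_n(\lambda)\big)/n,$$
where $L_n$ is the Laguerre polynomial. The bound $|L_n(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ (Szegő, 1975, §7.21) shows that the bias is at most $2k/(mn)$.

Each summand equals $N_z\|g_z\|^2+N_z1\{N_z\ge2\}(Q_z-\|g_z\|^2)$ plus a term bounded by $2^n$. The summands are independent, so the variance of the estimate is at most $C(1/m+k4^n/m^2)$. Since $4^n\le4\sqrt k$, the root mean squared error is $O(k/(m\log k)+m^{-1/2})$. This completes the proof of Theorem 2. ∎

**Remark 2.** Without the Markov assumption, both designs have minimax sample size (6). The last upper bound does not use that assumption. In the lower bounds of this subsection we may instead draw $Y$ from $X$ independently of $Z$, and the triples can then be simulated from the pairs $(X,Z)$.

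## 5 Conclusions

The advantage of joint observation found by Bounliphone et al. (2015) can be quadratic against every split test, and in the two settings studied here it cannot be larger. For HSIC the limit holds at each distribution, with tests allowed to depend on the alternative. For normalized dependence along a Markov chain, a single test for each $(\ell,k,\delta)$ attains the minimax sample size. At a fixed gap, joint observation lowers the order from $k/\log k$ to between $\sqrt k$ and $k^{6/7}$, according to the smaller alphabet. We have not optimized the constants.
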